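\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\gac}{\tilde\lambda}

\begin{document}
\title{Matrix--Vector Complexity of Connectivity Estimation in Asymmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of matrix--vector products needed to estimate the generalized algebraic connectivity of a weighted directed network with $n$ nodes is studied. The generalized power iteration of Asadi et al.\ multiplies vectors either by the Laplacian matrix or by a modified Laplacian built from its exponential. Arbitrary adaptive randomized algorithms are considered here, provided that they see the weights only through the left null vector of the Laplacian and through such products, computed exactly. The connectivity is taken to be at least a sufficiently small constant times a given bound on the weighted degrees. With either matrix alone, any fixed relative accuracy is shown to require $\Omega(n/\log n)$ products, even if the transpose is available. At inverse polynomial accuracy the bound becomes $\Omega(n)$, which is optimal. With both matrices and no transposes, $\Theta(\sqrt n)$ products are shown to be necessary and sufficient for fixed relative accuracy. For symmetric networks, $O(\log n)$ products are known to suffice at fixed accuracy.
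\end{abstract}

\section{Introduction}

The speed at which a network reaches agreement is governed by the spectrum of its Laplacian matrix $L$. For a symmetric network the relevant quantity is the algebraic connectivity \cite{Fiedler}. For an asymmetric network it is the \emph{generalized algebraic connectivity} (GAC), the least real part of a nonzero eigenvalue of $L$ \cite{Asadi16}. Multiplying a vector by $L$ takes one exchange of a scalar between neighbors, so it is natural to estimate these quantities from matrix--vector products.

Asadi, Khosravi, Mosalli, Blouin and Aghdam \cite{GPI} propose a \emph{generalized power iteration} (GPI) for the GAC. Its centralized version multiplies by a modified Laplacian $\tilde L$, which is a deflated exponential of $L$. Its distributed version multiplies only by $L$ and sends a fixed number of scalars per message. Their analysis is asymptotic in the iteration index, and their simulations on random networks show a number of rounds that hardly grows with the size $n$. For symmetric networks whose connectivity is comparable to the largest degree, $O(\log n)$ products do give any fixed relative accuracy \cite{KW}. This raises the question of how close an improved GPI could come to that bound on asymmetric networks.

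Lower bounds for adaptive randomized algorithms are known for several related problems. For symmetric matrices, a logarithmic bound for principal components is proved in \cite{SER}, and a linear bound for an extreme eigenvalue at accuracy of order $n^{-2}$ is proved in \cite{BHSW}. A reduction from general algorithms to block Krylov methods is developed in \cite{Chewi}. Recent bounds cover linear systems \cite{DEM,Angle}, including a linear bound for solvers without the transpose \cite{DEM}, and spectral densities \cite{Normal}. These techniques rest on rotation-invariant random matrices, and a random rotation destroys the sign pattern of a Laplacian. The block Krylov reduction also needs a dimension at least quadratic in the number of products. On the algorithmic side, nonnormal matrices can be regularized by a small random perturbation \cite{SSZ}. This yields the eigenvalues of a nearby matrix, which can be far from those of the given one.

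Three results are proved in the present work. In all of them the products are exact and the left null vector of $L$ is known, as in \cite{GPI}, and no other access to the weights is allowed. The weighted degrees are normalized to be less than one.
\begin{enumerate}
\item With both $L$ and $\tilde L$, the GAC of every strongly connected network can be found to additive error $\epsilon$ from $O(\sqrt{(n/\epsilon)\log(1/\epsilon)})$ products (Theorem~\ref{th:upper}).
\item With only one of the two matrices and its transpose, $\Omega(n/\log n)$ products are needed for any fixed approximation factor, and $\Omega(n)$ for inverse polynomial relative error (Theorem~\ref{th:one}).
\item With both matrices and no transposes, $\Omega(\sqrt n)$ products are needed for any fixed approximation factor (Theorem~\ref{th:two}). The first result is thus optimal in $n$.
\end{enumerate}
The lower bounds hold on networks whose GAC is bounded below by a constant and is attained by a simple real eigenvalue.

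Several classical ideas are used. The algorithm combines Hermite interpolation with the baby-step giant-step evaluation of Paterson and Stockmeyer \cite{PS}. The hard networks exploit the sensitivity of a Jordan block to its corner entry \cite{TE}. Gaussian matrices are conditioned on adaptive queries as in \cite{SER}, and a growth estimate of the type proved by Tijdeman \cite{Tijdeman} is applied. The main new step is to show that an exponentially small entry can be hidden from \emph{exact} products by a random similarity transformation so close to the identity that all weights stay positive.

Sections~\ref{sec:pre} and \ref{sec:prob} contain the background and the model. The algorithm is given in Section~\ref{sec:alg}. The hard networks are built in Section~\ref{sec:net}, and the lower bounds are proved in Sections~\ref{sec:one} and \ref{sec:two}. Two applications are given in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes the paper.

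\section{Preliminaries}\label{sec:pre}

\subsection{Symbols and Notation}

The Euclidean norm and its operator norm are written $\|\cdot\|$, the maximum norm and its operator norm $\|\cdot\|_\infty$, and the Frobenius norm $\|\cdot\|_F$. The least singular value and the pseudoinverse of $W$ are $\smin(W)$ and $W^+$. The all-one vector is $\one$, and $e_i$ is a coordinate vector. The letters $c$ and $C$ denote small and large positive absolute constants that may change between occurrences. From Section~\ref{sec:net} on, $n$ exceeds an absolute constant, and $o(1)$ terms tend to zero with $n$ uniformly in everything else.

A Gaussian matrix has independent standard normal entries. The following standard facts are used \cite{Vershynin,Anderson}. A Gaussian matrix with at most $N$ rows and columns has norm less than $3\sqrt N$ with probability $1-e^{-\Omega(N)}$. A subset of a ball of radius $R$ in a $k$-dimensional normed space contains an $r$-net of at most $(1+2R/r)^k$ points. Among Euclidean balls of a given radius, the one centered at the origin has the largest measure under any centered normal law.

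\subsection{Adaptive Observations}

Let $F$ be a smooth map between Euclidean spaces. A point is \emph{regular} if the differential $dF$ is onto there. On the regular part of a level set of $F$, let $\mu_F$ be surface measure divided by the Jacobian $\det(dF\,dF\T)^{1/2}$. This is the measure that appears in the coarea formula \cite{Federer}. It obeys two rules for changing variables.
\begin{itemize}
\item[(a)] If $\Phi$ is a diffeomorphism and $\hat F\circ\Phi=F$, then $\Phi$ carries $|\det d\Phi|\,\mu_F$ to $\mu_{\hat F}$.
\item[(b)] If $\Gamma$ and $F$ share a level set on which $d\Gamma=R\,dF$ with $R$ invertible, then $\mu_F=|\det R|\,\mu_\Gamma$ on it.
\end{itemize}

\begin{lemma}\label{lem:adapt}
Let $\theta$ have density $\varphi$. Suppose that $a_j=F_j(\theta)\in\mathbb R^{k_j}$ is observed for $j=1,\dots,q$, where the smooth map $F_j$ depends in a Borel manner on $a_1,\dots,a_{j-1}$. For $a=(a_1,\dots,a_q)$, let $F^a=(F_1,\dots,F_q)$ be the maps selected along $a$. On the event that $\theta$ is regular for $F^a$, the law of $(a,\theta)$ is $da\,\varphi(\theta)\,\mu_{F^a}(d\theta)$, with $\theta$ ranging over the level set $\{F^a=a\}$.
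\end{lemma}

\begin{IEEEproof}
Use induction on $q$. Once $a_1,\dots,a_{q-1}$ are fixed, $F_q$ is a fixed map on the corresponding level set. Apply the coarea formula to its restriction to that manifold. The Jacobian of the restriction is the Jacobian of $(F_1,\dots,F_q)$ divided by that of $(F_1,\dots,F_{q-1})$, which gives the claim.
\end{IEEEproof}

\subsection{Graph Theory}

A digraph with weights $w_{ij}\ge0$ has the Laplacian $L$ given by $(Lx)_i=\sum_{j\ne i}w_{ij}(x_i-x_j)$, and largest weighted degree $\Delta=\max_i\sum_{j\neq i}w_{ij}$. If it is strongly connected, zero is a simple eigenvalue of $L$ with a positive unit left eigenvector $w$. Put $\pi=w/(w\T\one)$.

\begin{definition}[\cite{Asadi16,GPI}]
The GAC $\gac(L)$ is the minimum of $\Re\lambda$ over the nonzero eigenvalues $\lambda$ of $L$. For $0<\delta<1/\Delta$, the modified Laplacian is $\tilde L=e^{I-\delta L}-e\,ww\T$.
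\end{definition}

\section{Problem Statement}\label{sec:prob}

The parameter $\delta$ is regarded as given in advance. After replacing $L$ by $\delta L$, it may be assumed that $\delta=1$. Let $\mathcal N_n$ be the set of Laplacians of strongly connected digraphs on $n\ge2$ nodes with $\Delta<1$, and let $\mathcal N_n(\gamma)$ consist of those with $\gac(L)\ge\gamma$. For $L\in\mathcal N_n$, the matrices $I-L$ and $e^{-sL}$, $s\ge0$, are stochastic.

\begin{assumption}\label{as:one}
The algorithm knows $n$ and $w$.
\end{assumption}

\begin{assumption}\label{as:two}
All further information comes from at most $q\ge1$ products. For each one, the algorithm chooses $x\in\mathbb R^n$ and one of the permitted matrices, and receives their exact product. Its choices and its output are arbitrary Borel functions of the earlier answers and a random seed.
\end{assumption}

These assumptions hold throughout. No limit is placed on memory or on computation between products. The list of answers is called the \emph{transcript}.

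\begin{definition}
For $\alpha>1$, an \emph{$\alpha$-estimator} on a set of Laplacians returns, for every $L$ in the set, a number in $[\gac(L),\alpha\gac(L)]$ with probability at least $2/3$. Put
\begin{equation}
\beta=\log\frac{\alpha}{\alpha-1}.
\end{equation}
\end{definition}

After rescaling the output, relative error $\epsilon$ corresponds to $\alpha=(1+\epsilon)/(1-\epsilon)$. The problem is to find the least $q$ for which an $\alpha$-estimator exists. Note that $n$ products with either $L$ or $\tilde L$ reveal that matrix and hence the GAC.

\section{Extrapolated Power Iteration Algorithm}\label{sec:alg}

\subsection{Description of the Algorithm}

Since $e^{-L}=e^{-1}\tilde L+ww\T$, a product with $\tilde L$ advances the trajectory $s\mapsto e^{-sL}x$ by one time unit. A product with $-L$ differentiates it. The algorithm extrapolates the trajectory to a distant time $T$ from $d^2$ values and derivatives, without computing these $d^2$ vectors individually.

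For $0\le a,b<d$, let $H_{ab}$ be the Hermite basis polynomial of degree less than $d^2$. Thus, for integers $0\le a',b'<d$, the derivative $H_{ab}^{(a')}(b')$ is one if $(a',b')=(a,b)$ and zero otherwise. Define
\begin{equation}\label{eq:y}
y=\sum_{b=0}^{d-1}e^{-bL}u_b,\qquad u_b=\sum_{a=0}^{d-1}H_{ab}(T)(-L)^ax .
\end{equation}

\begin{algorithm}[h]
\caption{Extrapolated power iteration.}\label{alg}
\begin{algorithmic}[1]
\STATE Inputs: $n$, $w$, and $\epsilon\in(0,1/2]$.
\STATE Set $T=20(n/\epsilon)\log(1/\epsilon)$ and $d=\lceil\sqrt{15T}\,\rceil$.
\STATE Draw $x_0$ uniformly from $[-1,1]^n$ and set $x=x_0-\one\pi\T x_0$.
\STATE Compute $Lx,\dots,L^{d-1}x$ and form $u_0,\dots,u_{d-1}$ by \eqref{eq:y}.
\STATE Set $y\gets u_{d-1}$. For $b=d-2,\dots,0$, set $y\gets u_b+e^{-L}y$.
\STATE Output: $\hat\lambda=-T^{-1}\log\|y\|_\infty$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of the Algorithm}

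\begin{lemma}\label{lem:extra}
If $L\in\mathcal N_n$, $T\ge15$ and $d=\lceil\sqrt{15T}\,\rceil$, then $\|y-e^{-TL}x\|_\infty\le e^{-15T}\|x\|_\infty$.
\end{lemma}

\begin{IEEEproof}
The vector $y$ is the value at $T$ of the Hermite interpolant of $s\mapsto e^{-sL}x$, and all nodes lie in $[0,T]$. Put $k=d^2$. The $k$th derivative of the trajectory has maximum norm at most $2^k\|x\|_\infty$ for $s\ge0$. The interpolation remainder formula, applied to each coordinate, bounds the error by
\[
\frac{(2T)^k}{k!}\|x\|_\infty\le\Big(\frac{2eT}{k}\Big)^k\|x\|_\infty\le e^{-k}\|x\|_\infty ,
\]
because $k\ge15T>2e^2T$.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
For every $L\in\mathcal N_n$ and $0<\epsilon\le1/2$, Algorithm~\ref{alg} uses $O(\sqrt{(n/\epsilon)\log(1/\epsilon)})$ exact products with $L$ and $\tilde L$, and $|\hat\lambda-\gac(L)|\le\epsilon$ with probability at least $1-1/n$.
\end{theorem}

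\begin{IEEEproof}
The algorithm uses $2d-2$ products. Write $\gac=\gac(L)$, and note that $\gac\le2$ and $\|x\|_\infty\le2$.

Let $v\T L=\lambda v\T$ with $\Re\lambda=\gac$ and $\sum_i|v_i|=1$. Then $v\T\one=0$, so $v\T x=v\T x_0$. Some $|v_i|$ is at least $1/n$. Conditioning on the other coordinates of $x_0$ shows that $|v\T x|\ge n^{-2}$ with probability at least $1-1/n$. On this event,
\begin{equation}\label{eq:low}
\|e^{-TL}x\|_\infty\ge|v\T e^{-TL}x|\ge n^{-2}e^{-T\gac}.
\end{equation}

The opposite estimate follows a classical argument \cite{GS}. The vector $x$ lies in the invariant subspace $\pi^\perp$, where the eigenvalues of $L$ are its nonzero eigenvalues $\lambda_1,\dots,\lambda_{n-1}$. Newton interpolation at these points gives
\[
e^{-TL}x=\sum_{k=0}^{n-2}f_k\prod_{j=1}^{k}(L-\lambda_jI)\,x ,
\]
where $f_k$ is the divided difference of $e^{-Tz}$ at $\lambda_1,\dots,\lambda_{k+1}$. The Hermite--Genocchi formula gives $|f_k|\le T^ke^{-T\gac}/k!$. Also $\|L-\lambda_jI\|_\infty\le\|I-L\|_\infty+|1-\lambda_j|\le2$. Since $T\ge n$,
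\begin{equation}\label{eq:up}
\|e^{-TL}x\|_\infty\le2e^{-T\gac}\sum_{k<n}\frac{(2T)^k}{k!}\le2\Big(\frac{2eT}{n}\Big)^ne^{-T\gac}.
\end{equation}
By Lemma~\ref{lem:extra} and \eqref{eq:low}, $\|y\|_\infty$ is within a factor two of $\|e^{-TL}x\|_\infty$. Hence
\[
|\hat\lambda-\gac|\le T^{-1}\max\{\log(2n^2),\ \log4+n\log(2eT/n)\}\le\epsilon
\]
by the choice of $T$.
\end{IEEEproof}

\begin{remark}\label{rem:upper}
No simplicity or separation of eigenvalues is required. For fixed $\alpha$ and $\gamma$ and for $n\ge3$, returning $\hat\lambda+\epsilon$ with $\epsilon=\min\{1,(\alpha-1)\gamma\}/2$ gives an $\alpha$-estimator on $\mathcal N_n(\gamma)$ with $O(\sqrt n)$ products.
\end{remark}

\section{A Family of Hard Networks}\label{sec:net}

Put $N=n-1$, $m=\lfloor N/3\rfloor$ and $\ell=N-2m$. Let $\Pi$ be the $m\times m$ cyclic shift, and let $J$ be the $\ell\times\ell$ matrix with ones on the subdiagonal and zeros elsewhere. For $|t|<1$ define
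\begin{equation}\label{eq:B}
U_t=\Pi\oplus(2I+J+te_1e_\ell\T)\oplus\Pi,\qquad B_t=\tfrac1{16}\big((3+\tfrac1n)I-U_t\big).
\end{equation}
Then $\|U_t\|\le3$ and $\|B_t\|\le0.26$. The outer blocks of $B_t$ are normal, and their eigenvalues have real part at least $1/8$. For $t=\rho^\ell$, the middle block has the eigenvalues
\begin{equation}\label{eq:mid}
(1+1/n-\rho\zeta)/16,\qquad\zeta^\ell=1 .
\end{equation}

The matrix $B'=(3I-U_0)/16$ has nonpositive off-diagonal entries and nonnegative row sums. Therefore
\[
L_0=\begin{bmatrix}B'&-B'\one\\0&0\end{bmatrix}+\frac1{16n}\Big(I-\frac{\one\one\T}{n}\Big)
\]
is a Laplacian with $\Delta<1/4$ and all weights at least $1/(16n^2)$. It describes two cycles and a path driven by a root, with a weak complete graph added. From now on $\pi$ is the normalized left null vector of $L_0$. For an $N\times N$ matrix $B$ define
\[
L(B)=EBD,\qquad D=[\,I_N\ \ {-\one}\,],\qquad E=(I-\one\pi\T)\begin{bmatrix}I_N\\0\end{bmatrix}.
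\]

\begin{lemma}\label{lem:net}
If $\|B-B_0\|\le n^{-4}$, then $L=L(B)$ belongs to $\mathcal N_n$, its left null vector is $\pi$, and its nonzero eigenvalues are the eigenvalues of $B$. A product with $L$ or $\tilde L$ can be simulated by one product with $B$ or $e^{-B}$, respectively. The same holds for the transposes.
\end{lemma}

\begin{IEEEproof}
Direct computation gives $DE=I$, $ED=I-\one\pi\T$, $D\one=0$, $\pi\T E=0$ and $DL_0=B_0D$. Hence $L(B_0)=L_0$, $L\one=0$ and $\pi\T L=0$. Since $\|D\|\|E\|\le2n$, the entries of $L$ and $L_0$ differ by at most $2n^{-3}$. So all weights remain positive and $\Delta<1$. From $DE=I$, the spectrum of $L$ is that of $B$ together with zero, and $e^{-L}=\one\pi\T+Ee^{-B}D$.
\end{IEEEproof}

For $0<\rho<1$, call $L(B)$ a \emph{$\rho$-network} if $\|B-B_0\|\le n^{-4}$ and the spectrum of $B$ consists of \eqref{eq:mid} and $2m$ numbers with real part above $1/10$. Its GAC is $(1+1/n-\rho)/16$. This value is attained by exactly one eigenvalue, which is real and simple, so the network satisfies the assumptions made on networks in \cite{GPI}.

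\begin{lemma}\label{lem:rho}
If $1<\alpha\le n/2$, there are $0<\rho_0<\rho_1<1$ with $\rho_1^\ell\le e^{-n\beta/7}$ such that all $\rho_0$-networks and $\rho_1$-networks lie in $\mathcal N_n(1/(32\alpha))$, and the ratio of their GACs exceeds $\alpha$.
\end{lemma}

\begin{IEEEproof}
Take $\rho_1=\sqrt{1-1/\alpha}=e^{-\beta/2}$. Then $1-\rho_1\ge1/(2\alpha)$, and $\ell/2\ge n/7$. The bound $\alpha\le n/2$ gives $\rho_1(1+1/n)<1$, which is equivalent to $1+1/n>\alpha(1+1/n-\rho_1)$. Any sufficiently small $\rho_0>0$ now works.
\end{IEEEproof}

An $\alpha$-estimator must therefore distinguish the two kinds of network. It remains to randomize $B_t$ so that the transcript hardly depends on $t$ for $0\le t\le e^{-n\beta/7}$.

\section{Lower Bound for a Single Matrix}\label{sec:one}

The first lemma states that if every answer has a substantial new component, then no polynomial of low degree nearly annihilates a queried vector.

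\begin{lemma}\label{lem:poly}
Let $\|A\|\le1$, let $x_1,\dots,x_p$ be orthonormal, and put
\begin{equation}\label{eq:d}
d_j=\operatorname{dist}\big(Ax_j,\ \operatorname{span}\{x_1,\dots,x_j,Ax_1,\dots,Ax_{j-1}\}\big).
\end{equation}
Let $x$ be a unit vector such that $x,Ax,\dots,A^kx\in\operatorname{span}\{x_1,\dots,x_p\}$, where $k\le p$. Then every polynomial $g$ of degree at most $k$ whose coefficient vector has unit Euclidean norm satisfies
\[
\|g(A)x\|\ge12^{-p}\prod_{j=1}^pd_j .
\]
\end{lemma}

\begin{IEEEproof}
Assume that all $d_j$ are positive. Write $g=g_1g_2$, where $g_1$ is monic with $k_1$ roots of modulus at most $2$, and $g_2(z)=b\prod(1-z/\zeta)$ has $k_2$ roots with $|\zeta|>2$. Since $1\le\max_{|z|=1}|g|\le|b|3^{k_1}(3/2)^{k_2}$, one has $\smin(g_2(A))\ge|b|2^{-k_2}\ge3^{-p}$. It remains to show that $\|g_1(A)x\|\ge4^{-p}\prod d_j$. This is clear if $k_1=0$, because $d_j\le1$.

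Let $X=[x_1,\dots,x_p]$. Let the $j$th column of $\Omega$ be the normalized component of $Ax_j$ orthogonal to the span in \eqref{eq:d}. These columns are orthonormal, and $\Lambda(z)=\Omega\T(zI-A)X$ is upper triangular with diagonal entries $-d_j$. Thus $\Lambda(z)^{-1}$ is a polynomial in $z$. For $|z|=3$ one has $\|\Lambda(z)\|\le4$, and so $\|\Lambda(z)^{-1}\|\le4^{p-1}/\prod d_j$.

Polynomial division gives $g_1(z)x-g_1(A)x=(zI-A)v(z)$, where $v$ has degree $k_1-1$, leading coefficient $x$, and all coefficients in the range of $X$. Consequently,
\[
\frac{v(z)}{g_1(z)}=X\Lambda(z)^{-1}\Omega\T x-\frac{X\Lambda(z)^{-1}\Omega\T g_1(A)x}{g_1(z)} .
\]
Integrate over $|z|=3$, where $|g_1|\ge1$, and divide by $2\pi i$. The left side gives $x$, and the first term on the right gives zero. Hence $1\le3\cdot4^{p-1}\|g_1(A)x\|/\prod d_j$.
\end{IEEEproof}

Let $\theta=(G_1,G_2,G_3)$ consist of independent Gaussian matrices of sizes $N\times N$, $m\times N$ and $N\times m$. Let $\mathcal O_r$ be the set on which all three have norm less than $r\sqrt N$. Given a number $s$ and a path of $N\times N$ matrices $M_t$, put
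\begin{equation}\label{eq:A}
\sigma=\frac s{\sqrt N},\qquad S=I+\sigma G_1,\qquad A_t=S^{-1}\Big(M_t+\sigma\begin{bmatrix}0\\G_2\end{bmatrix}+\sigma[\,G_3\ \ 0\,]\Big)S .
\end{equation}
If $M_t$ is block diagonal with block sizes $m,\ell,m$, then the matrix in parentheses is block lower triangular and its middle block is free of noise.

\begin{lemma}\label{lem:hide}
Let $M_t$, $|t|<1$, be smooth, with $\|M_t\|\le1/2$ and with first and second derivatives of norm at most one. Let $N^{-6}\le s\le1/100$, $1\le q\le N/200$ and $0\le t\le N^{-C}s^{Cq}$. For any algorithm making $q$ products with a matrix and its transpose, the laws of the output on $A_t$ and on $A_0$ have total variation distance $o(1)$.
\end{lemma}

\begin{IEEEproof}
Fix the random seed. After adding queries and orthogonalizing, the algorithm may be assumed to ask for $Ax_1,A\T y_1,\dots,Ax_q,A\T y_q$, where $X=[x_1,\dots,x_q]$ and $Y=[y_1,\dots,y_q]$ have orthonormal columns. Discard the components of $Ax_j$ along $y_1,\dots,y_{j-1}$ and those of $A\T y_j$ along $x_1,\dots,x_j$, which are already known. The transcript then lists the coordinates, in an orthonormal basis, of the orthogonal projection of $A$ onto
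\[
\mathcal T=\{K_1X\T+YK_2\T:\ K_1,K_2\in\mathbb R^{N\times q}\}.
\]
Note that $\|A_t\|\le1$ on $\mathcal O_4$. In the first two steps, $A=A_0$.

\emph{Step 1: No queried vector is nearly annihilated.} Put $\tau=(s/96)^{3q}/(6N)$ and $\nu=3N\tau^2$. The claim is that, with probability $1-o(1)$,
\begin{equation}\label{eq:star}
\|g(A)x\|\ge\nu\quad\text{and}\quad\|g(A\T)y\|\ge\nu
\end{equation}
for all unit vectors $x\in\operatorname{range}X$ and $y\in\operatorname{range}Y$, and all $g$ of degree at most $2q$ with unit coefficient vector.

Fix a unit vector $b\in\mathbb R^q$ and let $x=Xb$. Continue the algorithm with $2q$ further products with $A$, so that its $p=3q$ orthonormal queries $x_j$ span a space containing $x,Ax,\dots,A^{2q}x$. Condition on $G_3$ and on a value of $G_1$ with $\|S-I\|\le1/2$. Then $A$ is a fixed matrix plus $\sigma QG_2S$, where $Q$ consists of the last $m$ columns of $S^{-1}$.

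Before the query $x_j$, reveal $G_2Sx_i$ and $y_i\T QG_2$ for all earlier queries. These linear observations determine the earlier answers. Given them, $G_2$ is a known matrix plus $P_1GP_2$. Here $G$ is Gaussian, and $P_1$ and $P_2$ project onto the orthogonal complements of the earlier vectors $Q\T y_i$ and $Sx_i$, respectively. Thus $Ax_j$ is a known vector plus $\sigma\|P_2Sx_j\|\,QP_1\xi$, with $\xi$ standard normal.

Both $\|P_2Sx_j\|$ and $\smin(Q)$ are at least $1/2$. The rank of $P_1$ is at least $m-q$, and the span in \eqref{eq:d} has dimension at most $6q$. So $d_j$ conditionally dominates $(\sigma/4)\chi_k$ in distribution, where $\chi_k$ is the norm of a standard normal vector of dimension $k=m-7q$. Since $k-4q\ge N/4$,
\[
\mathbb E\,\chi_k^{-4q}=\prod_{i=1}^{2q}(k-2i)^{-1}\le(N/4)^{-2q},\qquad\text{so}\qquad\mathbb E[d_j^{-4q}\mid\text{past}]\le(8/s)^{4q}.
\]
By Markov's inequality, $\prod_jd_j\ge\tau(s/8)^p$ except with probability $\tau^{4q}$. On $\mathcal O_3$, Lemma~\ref{lem:poly} then gives $\|g(A)x\|\ge2\nu$ for all $g$.

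Let $b$ range over a $3\tau^2$-net of the unit sphere with at most $\tau^{-2q}$ points. The total failure probability is at most $\tau^{2q}=o(1)$. As $\|g(A)\|\le N$, the first inequality in \eqref{eq:star} follows. The second is proved in the same way for $A\T$, with $G_3$ in place of $G_2$.

\emph{Step 2: The transcript map is far from singular.} Assume \eqref{eq:star} and $\theta\in\mathcal O_3$. Let $Z\T\in\mathcal T$ and put $\varepsilon=\|AZ-ZA\|$. Then $\|g(A)Z-Zg(A)\|\le N^2\varepsilon$ for every $g$ as above.

Take a unit vector $b$ orthogonal to the range of $Y$, so that $Zb\in\operatorname{range}X$. Since $\operatorname{rank}Z\le2q$, some $g$ satisfies $Zg(A)b=0$. Then $\nu\|Zb\|\le\|g(A)Zb\|\le N^2\varepsilon$. This shows that $\|Z(I-YY\T)\|\le N^2\varepsilon/\nu$.

Now let $b$ be any unit vector. By the last bound, $Z\T b=y+r$ with $y\in\operatorname{range}Y$ and $\|r\|\le N^2\varepsilon/\nu$. Choose $g$ with $Z\T g(A\T)b=0$. Then $\nu\|y\|\le\|g(A\T)y\|\le N^2\varepsilon+N\|r\|$. It follows that
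\begin{equation}\label{eq:comm}
\|Z\|\le3N^3\nu^{-2}\|AZ-ZA\| .
\end{equation}

For fixed queries, let $F(\theta,t)$ be the list of coordinates of the projection of $A_t$ onto $\mathcal T$. A change $H$ in $G_1$ changes $A$, to first order, by $AK-KA$ with $K=\sigma S^{-1}H$. The adjoint of this map sends $Z\T$ to $\sigma(S^{-1})\T(ZA-AZ)\T$. Therefore \eqref{eq:comm} gives
\begin{equation}\label{eq:eta}
\smin(d_\theta F(\theta,0))>\eta:=\nu^2N^{-11}.
\end{equation}

\emph{Step 3: Compensating for $t$.} This step is a flow argument in the manner of Moser \cite{Moser}. Fix a transcript, and hence $F$. Let $\mathcal E$ be the open set of $\theta\in\mathcal O_3$ satisfying \eqref{eq:eta}. On $\mathcal O_4\times(-1,1)$, the first and second derivatives of $F$ are bounded by $N^C$. On the part of this set where $\smin(d_\theta F)>\eta/2$, the vector field
\[
V=-(d_\theta F)^+\,\partial_tF
\]
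and its first derivatives are therefore bounded by $(N/\eta)^{C}$.

The hypothesis on $t$ ensures that $t\le(\eta/N)^{C'}$, with $C'$ as large a constant as needed. The trajectories of $\dot\theta=V$ starting in $\mathcal E$ then stay in this region up to time $t$. They define a diffeomorphism $\Phi$ from $\mathcal E$ onto its image, with $F(\Phi(\theta),t)=F(\theta,0)$. By the bounds on $V$ and its divergence, the Gaussian density $\varphi$ satisfies
\[
\varphi(\Phi(\theta))\,|\det d\Phi(\theta)|\ge(1-1/N)\varphi(\theta),\qquad\theta\in\mathcal E .
\]
By Lemma~\ref{lem:adapt} and rule (a), the law of the transcript on $A_t$ dominates $1-1/N$ times its law on $A_0$ restricted to the event $\theta\in\mathcal E$. That event has probability $1-o(1)$ by Steps 1 and 2.
\end{IEEEproof}

\begin{theorem}\label{th:one}
Let $n$ be sufficiently large and $\alpha>1$. Suppose that an $\alpha$-estimator on $\mathcal N_n(1/(32\alpha))$ uses $q$ products with $L$ and $L\T$ only, or with $\tilde L$ and $\tilde L\T$ only. Then
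\begin{equation}\label{eq:one}
q\ge c\,n\min\Big\{1,\frac{\beta}{\log n}\Big\}.
\end{equation}
In particular, $q=\Omega(n/\log n)$ for fixed $\alpha$, and $q=\Omega(n)$ if $\alpha\le1+n^{-b}$ for a fixed $b>0$.
\end{theorem}

\begin{IEEEproof}
Suppose that \eqref{eq:one} fails. Since $q\ge1$ and $\beta\le1/(\alpha-1)$, one has $\alpha\le n/2$. Take $\rho_0,\rho_1$ from Lemma~\ref{lem:rho}. Then $t_i=\rho_i^\ell\le n^{-q/(7c)}$. For small $c$, both values lie in the range of Lemma~\ref{lem:hide} with $s=N^{-5}$.

For products with $L$, take $M_t=B_t$ and $B=A_t$. For products with $\tilde L$, take $M_t=I-e^{-B_t}$ and $B=-\log(I-A_t)$, defined by the power series. In both cases $\|M_t\|\le1/3$, and the hypotheses of Lemma~\ref{lem:hide} hold.

On $\mathcal O_3$ one has $\|A_{t_i}-M_0\|=O(N^{-5})$. The logarithmic series is $2$-Lipschitz on the ball of radius $1/2$, so $\|B-B_0\|\le n^{-4}$ in both cases. The middle block in \eqref{eq:A} contributes exactly the eigenvalues \eqref{eq:mid} to $B$. The outer blocks of $M_t$ are normal, so the remaining eigenvalues of $B$ lie within $O(N^{-5})$ of those of the outer blocks of $B_0$. Thus $L(B)$ is a $\rho_i$-network with probability $1-o(1)$.

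By Lemma~\ref{lem:net}, the estimator can be simulated with $q$ products with $A_t$ and $A_t\T$. By Lemma~\ref{lem:rho}, its outputs for $t_0$ and $t_1$ lie in two disjoint intervals, each with probability at least $2/3-o(1)$. By Lemma~\ref{lem:hide}, both output laws are within $o(1)$ of the law for $t=0$. This is a contradiction.
\end{IEEEproof}

\section{Lower Bound for Both Matrices}\label{sec:two}

If $B=((3+1/n)I-A)/16$, then products with $B$ and $e^{-B}$ are equivalent to products with $A$ and $e^{A/16}$. The functions of $A$ that $j$ such products can apply to a vector lie in the real linear space
\[
\mathcal F_j=\operatorname{span}\{u^ae^{bu/16}:\ a,b\in\{0,\dots,j\}\}.
\]
For $h\in\mathcal F_q$ put $\|h\|^2=m^{-1}\sum_{\zeta^m=1}|h(\zeta)|^2$. The singular values of $h(\Pi)$ are the $m$ numbers $|h(\zeta)|$.

\begin{lemma}\label{lem:exp}
Let $1\le q\le c\sqrt N$ and $h\in\mathcal F_q$. Then:
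\begin{enumerate}
\item[(i)] $\max_{|u|=1}|h(u)|\le2\sqrt m\,\|h\|$, so $\|\cdot\|$ is a Euclidean norm on $\mathcal F_q$;
\item[(ii)] $\max_{|u|\le4}|h(u)|\le e^{Cq^2}\sqrt m\,\|h\|$;
\item[(iii)] $h(\Pi)$ has at least $4q$ singular values not less than $\kappa\|h\|$, where $\kappa=15^{-4q}/(2m)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Normalize so that $\max_{|u|=1}|h|=1$, and write $h=\sum_kh_ku^k$, so that $|h_k|\le1$. Put $p=(q+1)^2$. The function $h$ is annihilated by $\chi(d/du)$ for a monic polynomial $\chi$ of degree $p$ with roots in $[0,q]$. The remainder of $z^k$ modulo $\chi$ is
\[
\sum_{j<p}r_{kj}z^j=z^k-\frac{\chi(z)}{2\pi i}\oint_{|v|=2q}\frac{v^k\,dv}{\chi(v)(v-z)} ,\qquad |z|<2q.
\]
Estimating it on $|z|=q$ gives $|r_{kj}|\le2^{k+p+2}q^{k-j}$. Since $k!\,h_k=\sum_jr_{kj}\,j!\,h_j$, one has $|h_k|\le2^{k+p+2}\sum_{j<p}q^{k-j}/(k-j)!$ for $k\ge p$. Therefore
\begin{equation}\label{eq:growth}
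\sum_k|h_k|4^k\le4^p+2^{p+2}8^pe^{8q}\le e^{Cq^2}.
\end{equation}
For small $c$, the Taylor polynomial $\bar h$ of degree $\lfloor m/4\rfloor$ is thus within $2^{-m/4}$ of $h$ on the unit circle. The discrete Parseval identity gives $\max_{|u|=1}|\bar h|\le\sqrt m\,\|\bar h\|$. This proves (i), and (ii) follows from \eqref{eq:growth}.

For (iii), put $k=4q$. Let $\mathcal S$ consist of $k$ of the $m$th roots of unity at which $|h|$ is largest, with the maximum at $\zeta_0$. Then $|h(\zeta_0)|\ge\|h\|$. Write each other $\zeta\in\mathcal S$ as $\zeta_0e^{2\pi ij/m}$ with $1\le|j|\le m/2$, and put $r_\zeta=\lfloor m/(2\max\{|j|,k\})\rfloor\ge1$. Then
\[
|\zeta_0^{r_\zeta}-\zeta^{r_\zeta}|=2\sin(\pi r_\zeta|j|/m)\ge\min\{1,|j|/k\}.
\]
The polynomial
\[
\psi(u)=\prod_{\zeta\in\mathcal S\setminus\{\zeta_0\}}\frac{u^{r_\zeta}-\zeta^{r_\zeta}}{\zeta_0^{r_\zeta}-\zeta^{r_\zeta}}
\]
has degree at most $m/2$, equals one at $\zeta_0$, and vanishes on the rest of $\mathcal S$. On the unit circle, $|\psi|\le2^k(k^k/k!)^2\le15^k$. The polynomial $u\psi(u)\bar h(u)$ has degree less than $m$ and no constant term, so its values at the $m$th roots of unity sum to zero. Hence $|\bar h(\zeta_0)|\le m15^k\max_{\zeta\notin\mathcal S}|\bar h(\zeta)|$. By (i), the truncation error $2^{-m/4}$ is $o(\kappa\|h\|)$. So $|h|\ge\kappa\|h\|$ at some root outside $\mathcal S$, and therefore on all of $\mathcal S$.
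\end{IEEEproof}

\begin{lemma}\label{lem:hide2}
Let $P=I+N^{-6}G$ with $G$ an $N\times N$ Gaussian matrix, and let $A_t=P^{-1}U_tP$. Let $1\le q\le c\sqrt N$ and $0\le t\le e^{-Cq(q+\log N)}$. For any algorithm making $q$ products with $A$ and $e^{A/16}$, the laws of the output for $A=A_t$ and $A=A_0$ have total variation distance $o(1)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Normal form.} Fix the random seed. A \emph{formal vector} is a tuple $h=(h_1,\dots,h_q)$ of elements of $\mathcal F_q$, with squared norm $\sum_i\|h_i\|^2$. Its \emph{value} is $\sum_ih_i(A)x_i$, for vectors $x_i$ chosen below. Let $f^j$ be the formal vector with the constant $1$ in position $j$ and zeros elsewhere.

The algorithm is simulated in $q$ stages. Before stage $j$, the simulation holds orthonormal formal vectors $f^1,h^1,\dots,f^{j-1},h^{j-1}$, with entries in $\mathcal F_{j-1}$ and zeros from position $j$ on. It also knows their values $x_1,a_1,\dots,x_{j-1},a_{j-1}$. The next query is a linear combination of these values and a unit vector $x_j$ orthogonal to all of them. It is therefore the value of a known formal vector. Multiplying that formal vector by $u$ or $e^{u/16}$ gives one whose value is the required answer.

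Choose a unit formal vector $h^j$, orthogonal to $f^1,h^1,\dots,f^j$, such that this product lies in the span of the enlarged list. It can be chosen with entries in $\mathcal F_j$ and zeros after position $j$. The simulation receives the value $a_j$ of $h^j$ and computes the answer from it. It thus suffices to compare the laws of $(a_1,\dots,a_q)$.

Put $W_j=[x_1,a_1,\dots,x_j,a_j]$. For $Y=[y_1,\dots,y_j]$, let $Z_j^t(Y)$ be the matrix whose columns are $\sum_ih_i(U_t)y_i$, as $h$ runs through $f^1,h^1,\dots,f^j,h^j$. The linear map $Z_j^t$ is determined by $t$ and $a_1,\dots,a_{j-1}$, and
\begin{equation}\label{eq:PW}
PW_j=Z_j^t(Y)\qquad\text{for }Y=P[x_1,\dots,x_j].
\end{equation}

\emph{Step 2: An explicit density.} Let $W$ be $W_j$, or $W_j$ without its last column. Let $a$ denote the $k\in\{j,j-1\}$ answers in $W$, and let $Z^t$ denote the corresponding columns of $Z_j^t$. Suppose that $W$ has full column rank. Let the columns of $W_\perp$ be an orthonormal basis of the orthogonal complement of its range, and put $V=PW_\perp$. The claim is that $(a,Y,V)$ has, on this event, the density
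\begin{equation}\label{eq:dens}
p_t(a,Y,V)=\frac{\varphi(P)\,|\det P|^k}{\det(W\T W)^{N/2}},\qquad P=Z^t(Y)W^++VW_\perp\T ,
\end{equation}
where $\varphi$ is the density of $P$.

To see this, fix $a$. The observation maps are $F_i(P)=P^{-1}\sum_lh^i_l(U_t)Px_l$, and the maps $\Gamma_i(P)=P(a_i-F_i(P))$ are linear in $P$. The triple $(\Gamma,Y,V)$ is a linear coordinate system. It differs from $(PW,PW_\perp)$ by a shear, so its determinant has modulus $\det(W\T W)^{N/2}$. On the level set $\{F=a\}$ one has $\Gamma=0$ and $d\Gamma_i=-P\,dF_i$. Every point of this set is therefore regular, and rule (b) gives $\mu_F=|\det P|^k\det(W\T W)^{-N/2}\,dY\,dV$. Lemma~\ref{lem:adapt} now gives \eqref{eq:dens}.

Call $P$ \emph{good} if $\|P-I\|\le1/2$. Since $\varphi(P)$ is proportional to $\exp(-N^{12}\|P-I\|_F^2/2)$,
\begin{equation}\label{eq:flat}
\varphi(P')|\det P'|^k\ge(1-1/N)\,\varphi(P)|\det P|^k\quad\text{if $P$ is good and }\|P'-P\|\le N^{-15}.
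\end{equation}

\emph{Step 3: The known vectors stay independent.} Take $t=0$ and $\tau=\kappa^2N^{-21}$. Let $\mathcal E_0$ be the event that $P$ is good. Let $\mathcal E_j$ be the event that, in addition, $\smin(W_j)\ge\tau^j$. The claim is that
\begin{equation}\label{eq:step}
\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)\le4/N .
\end{equation}
Use \eqref{eq:dens} with $W$ equal to $W_j$ without its last column. On $\mathcal E_{j-1}$ one has $\smin(W)\ge\tau^{j-1}$, because $x_j$ is a unit vector orthogonal to the other columns. Let $\check Z(Y)$ consist of the first $m$ rows of $Z_j^0(Y)$. By \eqref{eq:PW}, the event in \eqref{eq:step} implies $\smin(\check Z(Y))\le2\tau^j$.

Let $\Xi$ be an independent $N\times j$ matrix whose first $m$ rows form a Gaussian matrix $[\xi_1,\dots,\xi_j]$ and whose other rows vanish. With probability at least $1/2$, $\|\Xi\|_F\le N$. In that case Lemma~\ref{lem:exp}(i) gives $\|Z_j^0(\Xi)\|\le2\sqrt m\,\|\Xi\|_F\le N^2$. Put $\varepsilon=\tau^{j-1}N^{-17}$. Replacing $Y$ by $Y-\varepsilon\Xi$ then moves the matrix $P$ in \eqref{eq:dens} by at most $N^{-15}$. By \eqref{eq:flat},
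\[
p_0(a,Y,V)\le2\,p_0(a,Y-\varepsilon\Xi,V)\qquad\text{on }\mathcal E_{j-1}.
\]
Integrate this over the event in \eqref{eq:step}, translate $Y$, and average over $\Xi$. With $r=2\tau^j/\varepsilon=2\tau N^{17}<1$, the result is
\begin{equation}\label{eq:sup}
\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)\le4\sup_{a,Z_*}\ \Pr_\Xi\big(\|\Xi\|_F\le N,\ \smin(Z_*+\check Z(\Xi))\le r\big),
\end{equation}
where $Z_*$ stands for $\check Z(Y)/\varepsilon$ and may range over all $m\times2j$ matrices.

Fix $a$ and $Z_*$, and give $\mathbb R^{2j}$ the norm $|b|_*=N^2\|b\|+\|Z_*b\|$. In this norm, the set $\{b:\|b\|=1,\ |b|_*\le3N^2\}$ has an $r$-net of at most $(7N^2/r)^{2q}$ points. On the event in \eqref{eq:sup}, a minimizing unit vector lies in this set, so some net point satisfies $\|Z_*b+\check Z(\Xi)b\|\le2r$.

For a fixed unit vector $b$, one has $\check Z(\Xi)b=\sum_ih_i(\Pi)\xi_i$ with $h$ a unit formal vector. Some $\|h_i\|$ is at least $q^{-1/2}$. Condition on the other columns of $\Xi$ and apply Lemma~\ref{lem:exp}(iii) to $h_i$. The vector then lies in a given ball of radius $2r$ with probability at most $(2r\sqrt q/\kappa)^{4q}$. The probability in \eqref{eq:sup} is therefore at most
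\[
\big(28N^2qr/\kappa^2\big)^{2q}=\big(56q/N^2\big)^{2q}\le1/N .
\]
This proves \eqref{eq:step}. Summing over $j$ gives $\Pr(\mathcal E_q)=1-o(1)$.

\emph{Step 4: Comparison.} Use \eqref{eq:dens} with $W=W_q$. On $|u|=4$, the resolvents of $U_t$ and $U_0$ have norm at most one and differ by at most $t$. Cauchy's formula and Lemma~\ref{lem:exp}(ii) give
\[
\|Z_q^t(Y)-Z_q^0(Y)\|\le4t\,e^{Cq^2}\sqrt m\,\|Y\|_F .
\]
On $\mathcal E_q$ one has $\|Y\|_F\le2\sqrt q$ and $\|W^+\|\le\tau^{-q}=e^{O(q(q+\log N))}$. For $t$ in the stated range, the matrices $P$ that \eqref{eq:dens} assigns to $(a,Y,V)$ at $t$ and at $0$ thus differ by at most $N^{-15}$. By \eqref{eq:flat}, $p_t\ge(1-1/N)p_0$ on a set of $p_0$-probability $1-o(1)$.
\end{IEEEproof}

\begin{theorem}\label{th:two}
Let $n$ be sufficiently large and $\alpha>1$. If an $\alpha$-estimator on $\mathcal N_n(1/(32\alpha))$ uses $q$ products with $L$ and $\tilde L$, and none with their transposes, then
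\begin{equation}\label{eq:two}
q(q+\log n)\ge c\,n\min\{1,\beta\}.
\end{equation}
Consequently, for fixed $\alpha>1$ and fixed $0<\gamma\le1/(32\alpha)$, the least number of such products used by an $\alpha$-estimator on $\mathcal N_n(\gamma)$ is $\Theta(\sqrt n)$.
\end{theorem}

\begin{IEEEproof}
Suppose that \eqref{eq:two} fails. Then $q\le\sqrt{cn}$ and $\alpha\le n/2$. The numbers of Lemma~\ref{lem:rho} satisfy $t_i=\rho_i^\ell\le e^{-q(q+\log n)/(7c)}$, so Lemma~\ref{lem:hide2} applies to both when $c$ is small. The matrix $B=P^{-1}B_{t_i}P$ has the spectrum of $B_{t_i}$, and it is within $n^{-4}$ of $B_0$ with probability $1-o(1)$. In that case $L(B)$ is a $\rho_i$-network. Lemmas~\ref{lem:net}, \ref{lem:rho} and \ref{lem:hide2} now give the same contradiction as in Theorem~\ref{th:one}. The matching upper bound is Remark~\ref{rem:upper}.
\end{IEEEproof}

\begin{remark}
Algorithm~\ref{alg} relies on high precision and is not proposed as a floating-point method. High precision is inherent in the problem. For fixed $\alpha$, the Laplacians $L(B_{t_0})$ and $L(B_{t_1})$ differ by $e^{-\Omega(n)}$ in norm, while their GACs differ by a factor greater than $\alpha$.
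\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
Consider the two algorithms of \cite{GPI} on $\mathcal N_n(1/64)$, with a target relative error of $1/3$, so that $\alpha=2$. An iteration of the centralized GPI makes a bounded number of products with $\tilde L$. By Theorem~\ref{th:one}, it needs $\Omega(n/\log n)$ iterations in the worst case. No change of starting vector, subspace dimension or stopping rule avoids this.

The distributed GPI uses the weights only in sums of the form $\sum_jw_{ij}(y_j-y_i)$. A communication round that forms $b$ such real sums at each node amounts to $b$ products with $L$. Every protocol of this kind therefore needs $\Omega(n/(b\log n))$ rounds in the worst case, so a fixed number of scalars per message forces a nearly linear number of rounds. In particular, the speedup of Theorem~\ref{th:upper} cannot be retained by replacing $\tilde L$ with a truncated Taylor series in $L$. Protocols that use individual weights in other ways fall outside Assumption~\ref{as:two}.
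\end{example}

\begin{example}
The GPI is also proposed in \cite{GPI} as a way to find the dominant eigenvalue of an asymmetric matrix. Without the sign constraints of a Laplacian, Lemma~\ref{lem:hide} can be applied with $s=1/100$, and the logarithmic loss disappears. Take
\[
M_t=\tfrac12\big(0\oplus(J+te_1e_\ell\T)\oplus0\big).
\]
On $\mathcal O_3$, the spectral radius of $A_t$ is at most $0.03$ for $t=0$ and equals $1/4$ for $t=2^{-\ell}$. The latter value of $t$ is in the range of the lemma when $q\le cN$. Hence $\Theta(N)$ products are necessary and sufficient to estimate the spectral radius of every real $N\times N$ matrix of norm at most one to additive error $1/10$ with probability $2/3$, even if the transpose is available.
\end{example}

\section{Conclusions}\label{sec:con}

The cost of estimating the GAC from exact matrix--vector products has been bounded for arbitrary adaptive randomized algorithms. At fixed relative accuracy, and with the normalized GAC bounded below by a small constant, the Laplacian alone or the modified Laplacian alone requires $\Omega(n/\log n)$ products. The two together, without transposes, require $\Theta(\sqrt n)$. Thus no refinement of the GPI within this model matches the logarithmic cost available for symmetric networks. Two questions are not settled here. A factor of $\log n$ separates Theorem~\ref{th:one} from the trivial upper bound at fixed accuracy, and Theorem~\ref{th:two} does not cover algorithms that also multiply by the transposes.

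\end{document}
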